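# NEAREST NEIGHBOR GOODNESS OF FIT FOR EVERY DENSITY: REMOVAL OF THE BIAS AND LIMIT THEOREMS UNIFORM IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Summary**

The nearest neighbor process of Bickel and Breiman tests a density $g$ on $\mathbb R^m$ using only the values of $g$ at the $n$ observations. It has a distribution free limit when centered at its expectation. That expectation is a multiple integral, and for $m>3$ it cannot in general be replaced by the uniform distribution function.

We give a randomized correction of the nearest neighbor distances that removes this obstacle. Under the hypothesis, for every density, dimension and norm, the corrected variables are uniform to within $1/n$ and cost at most $n+2$ further evaluations of $g$ on average. Sums of bounded functions of them satisfy moment and normal approximation bounds with absolute constants. For each fixed density, with no regularity assumed, their empirical process centered at the uniform law has the Bickel–Breiman limit.

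We obtain a test whose level is in error by at most $Cn^{-1/4}$, with $C$ absolute, and which is consistent against every fixed alternative density. We also show that no procedure making $o(n)$ further evaluations can recenter the original process along all $L^1$ convergent sequences of densities, as ours does.

*Key Words:* Nearest neighbor distances, goodness of fit, bias, thinning, dimension free bounds.

*A.M.S. Classification:* 60F05, 60F17, 62G10.

## 1. Introduction and Background

Bickel and Breiman (1983) wanted a test of fit that would apply to a general density in any number of dimensions, have a null distribution not depending on that density, and require no integration. They reached this goal except for a centering term. The purpose of this paper is to eliminate that term.

Let $X_1,\dots,X_n$, $n\ge4$, be independent and identically distributed in $\mathbb R^m$, and let $g$ be the hypothesized density. Fix a norm $\|\cdot\|$. Write $S(x,r)$ for the closed ball, $V(r)$ for its volume, $V_z=V(\|z\|)$, and $|B|$ for Lebesgue measure. The letters $t$ and $s$ are always related by $t=e^{-s}$, and likewise $t'=e^{-s'}$.

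**The centering problem:**

Let $R_j$ be the distance from $X_j$ to its nearest neighbor, and put

$$W_j=\exp\{-ng(X_j)V(R_j)\},\qquad Z_n(t)=\sqrt n\,(\hat H(t)-E\hat H(t)),\tag{1.1}$$

where $\hat H$ is the empirical distribution function of the $W_j$. Suppose that $g$ is the true density, is bounded, and is continuous on the open set $\{g>0\}$. Bickel and Breiman proved that $Z_n$ then converges weakly to the centered Gaussian process $Z$ with covariance

$$\gamma(t,t')=t\wedge t'-tt'+tt'\Big\{s\wedge s'-ss'+\int_{\|z\|>r\vee r'}\big(e^{|S(0,r)\cap S(z,r')|}-1\big)dz\Big\},\tag{1.2}$$

where $V(r)=s$ and $V(r')=s'$.

They had conjectured a distribution free limit for $\sqrt n(\hat H(t)-t)$, which is the process that a statistician can compute. They observed, however, that $E\hat H(t)-t$ is of order $n^{-2/m}$, so that the conjecture fails for $m>3$. A boundary or a rough density can make the discrepancy larger still. Computing $E\hat H$ means integrating $g$ over balls, which the $W_j$ were introduced to avoid.

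The test was developed further by Schilling (1983), Zhou and Jammalamadaka (1993), and Ebner, Henze and Yukich (2018). The general central limit theorems now available, such as those of Chatterjee (2008) and Lachièze-Rey, Schulte and Yukich (2019), also center at the expectation. In entropy estimation, Berrett, Samworth and Yuan (2019) cancel the corresponding bias by combining several neighbors, under smoothness assumptions that increase with $m$. We know of no earlier way to center (1.1) for an arbitrary density without integration.

**The correction:**

The bias arises because $g$ is not constant near $X_j$. We therefore alter the sample, as seen from $X_j$, so that its intensity is constant. Put

$$\pi(x,y)=\min\Big\{\frac{g(x)}{g(y)},\frac{g(y)}{g(x)}\Big\},$$

with $\pi=0$ if either value of $g$ is zero.

1. Attach independent uniform variables $\eta_j$ to the observations. Call $i$ and $j$ *compatible* if the fractional part of $\eta_i+\eta_j$ is less than $\pi(X_i,X_j)$.
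2. Around each $X_j$ place its own independent Poisson process of *probes*, of constant intensity $ng(X_j)$. *Retain* a probe at $y$ with probability $(1-g(y)^2/g(X_j)^2)_+$.
3. Let $\tilde R_j$ be the distance from $X_j$ to the nearest point that is either a compatible observation or one of its retained probes.

Define

$$T_j=ng(X_j)V(\tilde R_j),\qquad \tilde W_j=e^{-T_j},\qquad \tilde Z_n(t)=\sqrt n\,(\tilde H(t)-t),\tag{1.3}$$

where $\tilde H$ is the empirical distribution function of the $\tilde W_j$. If $g(X_j)=0$, set $T_j=0$. Probes are generated in order of distance, and only as far as $\tilde R_j$. There is no tuning parameter, derivative, integral, or simulation from $g$. Section 2 shows that, under the hypothesis,

$$\sup_t|E\tilde H(t)-t|\le 1/n\tag{1.4}$$

for every $m$, every norm and every $g$, at a cost of about one probe per observation.

Deleting and adding points to make an intensity constant is the "super-thinning" of Clements, Schoenberg and Veen (2012), who use one target intensity for the whole pattern. Here each observation has its own target, so that only a vanishing fraction of the variables is changed. We also delete neighbors of *lower* density. This is unnecessary for (1.4), but it is what removes the dimension from our bounds.

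**The invariance principle:**

Fix $m$ and the norm. Let the true and hypothesized density be any $g$, or more generally any sequence $g_n$ converging in $L^1$. We prove in Section 6 that $\tilde Z_n$ converges weakly to $Z$, and that for each $t$

$$\tilde H(t)-t=\hat H(t)-E\hat H(t)+o_P(n^{-1/2}).\tag{1.5}$$

Thus the statement that Bickel and Breiman conjectured holds for the corrected variables, in every dimension and for every density. Section 7 shows that (1.5) cannot be achieved in this generality with $o(n)$ further evaluations of $g$.

**Moment bounds and a central limit theorem:**

Bickel and Breiman control dependence through the lemma of Stone (1977), by which a point is the nearest neighbor of at most $\alpha(m)$ others. This constant grows exponentially, and Chatterjee's (2008, Theorem 3.4) normal approximation bound contains $\alpha(m)^3$. In high dimensions some points really are the neighbors of very many others, even in normal samples; see Newman, Rinott and Tversky (1983) and Chen (2026).

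For the corrected variables, Stone's lemma is replaced by the inequality (2.4), whose constant is 2 in every dimension. It leads to

$$E\sup_t|\tilde Z_n(t)|^4\le C$$

and to a normal approximation at rate $n^{-1/2}$, both with absolute constants. With an estimate of the variance, these give a test whose level tends to its nominal value uniformly over all dimensions, norms and densities.

The uniformity concerns the null distribution only. If $g$ changes greatly between neighboring observations, the probes may dominate and the test may have little power. Consistency is proved for fixed alternatives. We have not tried to make the constants numerically small.

The paper is arranged as follows.

Section 2: the law and cost of the corrected variables

Section 3: moment bounds

Section 4: the covariance, its limit and its estimation

Section 5: normal approximation

Section 6: weak convergence and the tests

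Section 7: the necessary number of evaluations

Appendix: two technical lemmas

**Assumptions on the densities:**

The function $g$ is any finite valued Borel probability density. The observations have density $g$, except in the consistency part of Theorem 6.3. The letter $C$ denotes an absolute constant unless a dependence is stated. Where a limit is identified, we use the following condition.

**A:** The dimension and norm are fixed, and $g=g_n$ converges in $L^1$.

Every fixed density satisfies A.

## 2. The Corrected Variables

Write

$$\psi(z)=g\big(X_1+z(ng(X_1))^{-1/m}\big)/g(X_1)$$

for the density near $X_1$ on the nearest neighbor scale.

**Theorem 2.1:** *For every $m$, norm and $g$:*

*(i) $|P(\tilde W_1\le t\mid X_1)-t|\le1/n$ for all $t\in[0,1]$.*

*(ii) The expected total number of probes at which $g$ is evaluated is at most $n+2$.*

*(iii) $P(\tilde W_1\ne W_1\mid X_1)\le3\int e^{-V_z/2}|\psi(z)-1|\,dz$.*

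By (iii), the correction acts only to the extent that $g$ fails to be locally constant.

The following notation is used from now on. Let $\xi_j$ consist of $X_j$, $\eta_j$ and the probes of $X_j$ with their retention marks. The $\xi_j$ are i.i.d. Put

$$\tau_{ji}=\begin{cases}ng(X_j)V(\|X_i-X_j\|)&\text{if $i,j$ are compatible,}\\ \infty&\text{otherwise.}\end{cases}$$

Let $\nu_j$ be $ng(X_j)$ times the volume of the ball about $X_j$ reaching its first retained probe. Then $T_j=\nu_j\wedge\min_{i\ne j}\tau_{ji}$. Finally, let

$$B_s(x)=\{y:ng(x)V(\|y-x\|)\le s\},\qquad A_s(x)=n\int_{B_s(x)}\pi(x,y)g(y)\,dy.$$

When points are added or deleted, the number $n$ in these definitions is left unchanged.

**Lemma 2.2:** *For all $s\ge0$,*

$$P(\tau_{12}\le s\mid\xi_1)=A_s(X_1)/n\le s/n,\tag{2.3}$$

$$P(\tau_{12}\le s\mid\xi_2)\le 2s/n,\tag{2.4}$$

$$P(\nu_1>s\mid X_1,\eta_1)=\exp\{A_s(X_1)-s\}.\tag{2.5}$$

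*Proof:* The fractional part of $\eta_1+\eta_2$ is uniform given either summand. So (2.3) follows from $\pi(x,y)g(y)\le g(x)$ and $|B_s(x)|=s/(ng(x))$.

The retention probability equals $1-\pi(x,y)g(y)/g(x)$. Hence the number of retained probes in $B_s(x)$ is Poisson with mean $s-A_s(x)$, which gives (2.5).

For (2.4), let $X_2=y$, $b=g(y)$ and $p=s/n$. The probability is the integral of

$$g(x)\pi(x,y)=\min\{b,\ g(x)^2/b\}$$

over the set where $g(x)\le p/w$, with $w=V(\|x-y\|)$. The map $x\mapsto w$ carries Lebesgue measure to Lebesgue measure on $(0,\infty)$. The integral is therefore at most

$$\int_0^\infty\min\Big\{b,\frac{p^2}{bw^2}\Big\}dw=2p.\qquad\blacksquare$$

*Proof of Theorem 2.1:* Let $T^{[k]}$ be $T_1$ computed with only $k\le n-1$ other observations, and write $A=A_s(X_1)$. This variable has a continuous law, and

$$P(T^{[k]}>s\mid X_1)=(1-A/n)^ke^{A-s}.$$

Now $A\le s\wedge n$, and $(1-A/n)^ne^A\ge(1-A^2/n^2)^n\ge1-A^2/n$. Therefore

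$$t(1-s^2/n)\le P(T^{[k]}>s\mid X_1)\le t^{k/n}\le t+(n-k)/n.\tag{2.6}$$

Since $ts^2\le1$, taking $k=n-1$ gives (i).

On the scale $s$ the probes arrive at unit rate. Given the observations and the $\eta_j$, the variable $T_1$ is a stopping time for the marked probe process. The expected number of probes examined for $X_1$ is thus $ET_1\le n/(n-1)$, and (ii) follows.

If $\tilde W_1\ne W_1$, then either $T_1$ is attained by a probe, or an incompatible observation lies within $\tilde R_1$ of $X_1$. In the coordinate $z$, retained probes have intensity $(1-\psi^2)_+\le2|\psi-1|$. Incompatible observations have intensity at most $\psi(1-\psi\wedge\psi^{-1})\le|\psi-1|$. Given such a point at $z$, (2.6) bounds by $e^{-V_z/2}$ the probability that no retained probe or compatible observation is closer. Integration gives (iii). $\blacksquare$

## 3. Moment Inequalities Free of the Dimension

Let $h$ be measurable with $|h|\le1$, and put

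$$\Lambda=\sum_{j=1}^nh(X_j,\tilde W_j),\qquad\Lambda^*=\Lambda-E\Lambda.$$

**Theorem 3.1:** *For every $m$, norm and $g$,*

$$\operatorname{Var}\Lambda\le Cn,\qquad E(\Lambda^*)^4\le C\{(\operatorname{Var}\Lambda)^2+n^{4/3}\}.$$

**Corollary 3.2:** *Let $t_k=2^{-k}\lfloor2^kt\rfloor$. If $k\ge0$ and $2^k\le n^{3/5}$, then*

$$\Big\|\sup_t|\tilde Z_n(t)-\tilde Z_n(t_k)|\Big\|_4\le C(2^{-k/36}+n^{-1/10}).$$

*In particular, $E\sup_t|\tilde Z_n(t)|^4\le C$.*

We shall repeatedly use the Efron–Stein inequality (Efron and Stein (1981), Steele (1986)) in the following form. If $\Phi$ is a function of independent variables $\xi_v$, and $\Phi_v$ is any function of the variables other than $\xi_v$, then $\operatorname{Var}\Phi\le\sum_vE(\Phi-\Phi_v)^2$.

The proofs require a graph on a doubled sample. Adjoin independent copies $\xi_{1'},\dots,\xi_{n'}$. For a set $I$ of the $2n$ indices, let $\Lambda(I)$ be the sum computed from the points of $I$ alone. Put

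$$I_j=\{1,\dots,j,(j+1)',\dots,n'\},\qquad 0\le j\le n,$$

so that $\Lambda=\Lambda(I_n)$. Call a set *admissible* if it is some $I_j$ with at most two indices removed. Every $I_j$ contains one of the two sets

$$G_1=\{1,\dots,\lfloor n/2\rfloor\},\qquad G_2=\{(\lfloor n/2\rfloor+1)',\dots,n'\}.$$

For each index $i$ and $a=1,2$, let $\rho_{ia}$ be the third smallest of the $\tau_{iv}$, $v\in G_a\setminus\{i\}$, or $\infty$ if there are fewer than three. Put

$$\rho_i=\nu_i\wedge(\rho_{i1}\vee\rho_{i2}).$$

Draw an arc $i\to v$ if $v=i$ or $\tau_{iv}\le\rho_i$. Let $d_v$ be the number of arcs entering or leaving $v$, and let $c(u,v)$ be the number of $i$ with $i\to u$ and $i\to v$. By Lemma A1, every moment of $d_v$ is bounded by a constant depending only on its order.

In any admissible set containing $i$ we have $T_i\le\rho_i$. So, among admissible $I$, the $i$th summand of $\Lambda(I)$, taken to be zero if $i\notin I$, depends only on $I\cap\{v:i\to v\}$. Put $\delta(u;I)=\Lambda(I)-\Lambda(I\setminus u)$. It follows that, for all $u,v,j$,

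$$|\delta(u;I_j)|\vee|\delta(u;I_j\setminus v)|\le2d_u,\qquad|\delta(u;I_j)-\delta(u;I_j\setminus v)|\le4c(u,v).\tag{3.3}$$

Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, and define

$$\delta_j=\delta(j;I_n),\qquad\Delta_j=E(\Lambda\mid\mathcal F_j)-E(\Lambda\mid\mathcal F_{j-1}).$$

Since $I_j\setminus j=I_{j-1}\setminus j'$,

$$\Delta_j=E\{\delta(j;I_j)-\delta(j';I_{j-1})\mid\mathcal F_n\}.$$

Thus $\delta_j$ and $\Delta_j$ also have bounded moments of every order.

The variable $\Lambda^*-\delta_j$ does not involve $\xi_j$, and $\Delta_j$ has mean zero given all the other points. Hence, for $\phi$ of polynomial growth,

$$E\Lambda^*\phi(\Lambda^*)=\sum_jE\,\Delta_j\{\phi(\Lambda^*)-\phi(\Lambda^*-\delta_j)\}.\tag{3.4}$$

This is a martingale form of Chatterjee's (2008) covariance identity; see also Shao and Zhang (2025).

**Lemma 3.5:** *Let $Q=\sum_j\delta_j\Delta_j$. Then $EQ=\operatorname{Var}\Lambda$ and $\operatorname{Var}Q\le Cn$.*

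*Proof:* The first assertion is (3.4) with $\phi(x)=x$. For the second, $Q=E(Q'\mid\mathcal F_n)$, where

$$Q'=\sum_j\delta(j;I_n)\{\delta(j;I_j)-\delta(j';I_{j-1})\}.$$

Let $Q'_v$ be obtained by removing $v$ from every index set in this expression. It does not involve $\xi_v$. Put $e_j=e_{j'}=d_j+d_{j'}$. By (3.3),

$$|Q'-Q'_v|\le16\sum_uc(u,v)e_u=16\sum_{i:\,i\to v}\ \sum_{u:\,i\to u}e_u.$$

Apply the Schwarz inequality twice, and then $e_ve_u^2\le e_v^3+e_u^3$. This gives

$$\sum_v(Q'-Q'_v)^2\le C\sum_{i\to v,\ i\to u}e_ve_ie_u^2\le C\sum_{i\to v}e_i^2e_v^3\le C\sum_ve_v^6.$$

The last sum has expectation at most $Cn$. So $\operatorname{Var}Q\le\operatorname{Var}Q'\le Cn$. $\blacksquare$

*Proof of Theorem 3.1:* We have $\operatorname{Var}\Lambda=EQ\le Cn$. With $\phi(x)=x^3$, (3.4) gives

$$E(\Lambda^*)^4\le3\|\Lambda^*\|_4^2\|Q\|_2+Cn\|\Lambda^*\|_2+Cn.$$

Now use $\|Q\|_2^2\le(\operatorname{Var}\Lambda)^2+Cn$ and $n\|\Lambda^*\|_2\le(\operatorname{Var}\Lambda)^2+n^{4/3}$. $\blacksquare$

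*Proof of Corollary 3.2:* Let $J$ be an interval of length $\varepsilon\ge n^{-3/5}$, and take $h(x,w)=1(w\in J)$. A superscript minus will indicate deletion of point 1.

If $\delta_1\ne0$, then either $\tilde W_1\in J$, or for some $j\ne1$ we have $\tau_{j1}<T_j^-$ and one of $\tilde W_j,\tilde W_j^-$ lies in $J$. For each $j$, at most one point can change $T_j$ by its deletion. Symmetry and (2.6) therefore give

$$\sum_{j\ne1}P(\tau_{j1}<T_j^-,\ \tilde W_j\in J)\le P(\tilde W_1\in J)\le3\varepsilon.$$

By (2.3), (2.6) and Hölder's inequality,

$$\sum_{j\ne1}P(\tau_{j1}<T_j^-,\ \tilde W_j^-\in J)\le E(T_2^-;\ \tilde W_2^-\in J)\le C\varepsilon^{9/10}.$$

Hence

$$E\delta_1^2\le\|\delta_1^2\|_6\,P(\delta_1\ne0)^{5/6}\le C\varepsilon^{3/4},$$

and $\operatorname{Var}\Lambda\le Cn\varepsilon^{3/4}$. By Theorem 3.1 and (1.4), the increment of $\tilde Z_n$ over $J$ has fourth moment at most

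$$C(\varepsilon^{3/2}+n^{-2/3})\le C\varepsilon^{10/9}.$$

So, as long as $2^l\le n^{3/5}$, the largest increment over the dyadic intervals of length $2^{-l}$ has $L^4$ norm at most $C2^{-l/36}$. Within an interval $[a,b]$ of the finest such level, monotonicity of $\tilde H$ gives

$$|\tilde Z_n(t)-\tilde Z_n(a)|\le|\tilde Z_n(b)-\tilde Z_n(a)|+2n^{-1/10}.$$

Summing over the levels $l\ge k$ proves the first assertion. For the second, take $k=0$ and note that $\tilde Z_n(0)=\tilde Z_n(1)=0$ almost surely. $\blacksquare$

## 4. Second Moments

This section evaluates $\Gamma_n(t,t')=\operatorname{Cov}(\tilde Z_n(t),\tilde Z_n(t'))$. Put $\zeta_j=(X_j,\eta_j)$, and write

$$a=1(\tau_{12}\le s),\qquad a'=1(\tau_{21}\le s'),\qquad A=A_s(X_1),\qquad A'=A_{s'}(X_2),$$

$$\Omega=nP(\tau_{13}\le s,\ \tau_{23}\le s'\mid\zeta_1,\zeta_2),$$

$$\Pi_n=nE\{(1-a)(1-a')(e^\Omega-1)+aa'\}.$$

**Theorem 4.1:** *For $s,s'\le s_0$,*

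$$\Gamma_n(t,t')=t\wedge t'-tt'+tt'(\Pi_n-EA\,EA')+O(1/n),\tag{4.2}$$

*with a constant depending only on $s_0$. Under A, $\Gamma_n(t,t')\to\gamma(t,t')$.*

*Proof:* By Lemma 2.2, $\Omega\le s$ and $E(\Omega\mid\zeta_1)\le2ss'/n$. Also $Ea=EA/n$ and $Ea'=EA'/n$. With $x=A+A'-\Omega$,

$$\begin{aligned}P(T_1>s,T_2>s'\mid\zeta_1,\zeta_2)&=tt'(1-a)(1-a')e^{A+A'}(1-x/n)^{n-2}\\&=tt'(1-a)(1-a')e^\Omega\Big\{1+\frac{2x-x^2/2}{n}+O(n^{-2})\Big\}.\end{aligned}$$

Since $E(a+a'+\Omega)=O(1/n)$, taking expectations gives

$$\frac{P(T_1>s,T_2>s')}{tt'}=1+\frac1n\Big\{\Pi_n+EA+EA'-\tfrac12E(A+A')^2\Big\}+O(n^{-2}).$$

In the same way,

$$P(T_1>s)/t=1+n^{-1}E(A-A^2/2)+O(n^{-2}).$$

As $A$ and $A'$ are independent, the two indicators have covariance $tt'(\Pi_n-EA\,EA')/n+O(n^{-2})$. The diagonal terms are given by Theorem 2.1(i), and (4.2) follows.

Now assume A. By Lemma A2, $\psi\to1$ locally in $L^1$, in probability. Hence $EA\to s$ and $EA'\to s'$. Moreover, for every $s$,

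$$nP\big(\tau_{12}\le s,\ \pi(X_1,X_2)<\tfrac12\big)\le E\big|\{z:V_z\le s,\ \psi(z)\notin[\tfrac12,2]\}\big|\to0.\tag{4.3}$$

If $\pi(X_1,X_2)<1/4$, then $\pi(X_1,X_3)$ or $\pi(X_2,X_3)$ is less than $1/2$. Apply (4.3) to that pair and (2.4) to the other. Since $e^\Omega-1\le e^s\Omega$, this shows that the event $\pi(X_1,X_2)<1/4$ contributes $o(1)$ to $nE(e^\Omega-1)$. By (4.3) it also contributes $o(1)$ to $nEaa'$.

On the complementary event, write $X_2=X_1+z(ng(X_1))^{-1/m}$. Given $\zeta_1$, the contribution to $\Pi_n$ is the integral of a bounded function against $\psi(z)\,dz\,d\eta_2$, and this function vanishes outside a fixed ball in $z$. When $\psi\to1$ locally in $L^1$, the compatibility probabilities tend to 1 in measure. Consequently, in measure,

$$a\to1(\|z\|\le r),\qquad a'\to1(\|z\|\le r'),\qquad\Omega\to|S(0,r)\cap S(z,r')|.$$

The conditional contribution is bounded, because $\psi\le4$ on this event. Therefore

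$$\Pi_n\to s\wedge s'+\int_{\|z\|>r\vee r'}\big(e^{|S(0,r)\cap S(z,r')|}-1\big)dz,$$

which gives (1.2). $\blacksquare$

To obtain statements uniform in $g$ and $m$, we estimate (4.2) instead of passing to its limit. Let $M_{ij}$ be the number of $l\ne i,j$ with $\tau_{il}\le s$ and $\tau_{jl}\le s'$. Put

$$\hat\Pi=\frac1n\sum_{i\ne j}\Big\{1(\tau_{ij}>s,\tau_{ji}>s')(2^{M_{ij}}-1)+1(\tau_{ij}\le s,\tau_{ji}\le s')\Big\},$$

$$\hat A_s=\frac1n\sum_{i\ne j}1(\tau_{ij}\le s),\qquad\hat\Gamma(t,t')=t\wedge t'-tt'+tt'(\hat\Pi-\hat A_s\hat A_{s'}).$$

No new evaluations of $g$ are needed.

**Proposition 4.4:** *For $s,s'\le1$, $E|\hat\Gamma(t,t')-\Gamma_n(t,t')|\le Cn^{-1/2}$.*

*Proof:* We have

$$E(2^{M_{12}}\mid\zeta_1,\zeta_2)=(1+\Omega/n)^{n-2}=e^\Omega+O(\Omega/n).$$

So $E\hat\Pi=\Pi_n+O(1/n)$. Also $E\hat A_s=EA+O(1/n)$.

Write $u\sim v$ if $u\ne v$ and $\tau_{uv}\wedge\tau_{vu}\le1$, and let $b_v$ be the number of $u\sim v$. By Lemma 2.2, $b_v$ is stochastically smaller than a binomial variable with mean at most 3. Its exponential moments are therefore bounded.

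Consider the effect on $n\hat\Pi$ of deleting $v$. There are at most $2\sum_{u\sim v}b_u$ nonzero terms with $v\in\{i,j\}$, and each is at most $2^{b_v}$. The terms in which $v$ is counted by $M_{ij}$ total at most $b_v\sum_{u\sim v}2^{b_u}$. The change is thus at most $3\sum_{u\sim v}2^{b_u+b_v}$. The sum over $v$ of the squared changes is at most

$$9\sum_v\sum_{u\sim v}8^{b_u+b_v}\le9\sum_vb_v64^{b_v}.$$

Hence $\operatorname{Var}\hat\Pi\le C/n$. Deleting $v$ changes $n\hat A_s$ by at most $2b_v$, so $\operatorname{Var}\hat A_s\le C/n$. The result follows from (4.2). $\blacksquare$

## 5. A Uniform Central Limit Theorem

Let $d_W$ denote the Wasserstein distance, that is, the largest difference of expectations over functions with Lipschitz constant 1.

**Theorem 5.1:** *Let $|h|\le1$, and suppose that $\sigma^2=n^{-1}\operatorname{Var}\Lambda>0$. For every $m$, norm and $g$,*

$$d_W\Big(\frac{\Lambda^*}{\sigma\sqrt n},\,N(0,1)\Big)\le\frac{C}{\sigma^3\sqrt n}.$$

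*Proof:* Put $Y=\Lambda^*/(\sigma\sqrt n)$. By Stein's lemma, the distance is at most the supremum of $|EY\phi(Y)-E\phi'(Y)|$ over functions with $|\phi'|\le1$ and $|\phi''|\le2$; see Chen, Goldstein and Shao (2011, Lemma 2.4). By (3.4), Taylor's formula and $EQ=n\sigma^2$, this is at most

$$\frac{(\operatorname{Var}Q)^{1/2}}{n\sigma^2}+\frac{\sum_jE|\Delta_j|\delta_j^2}{n^{3/2}\sigma^3}.$$

Lemma 3.5, the moment bounds for $\delta_j$ and $\Delta_j$, and $\sigma\le C$ complete the proof. $\blacksquare$

## 6. The Process $\tilde H(t)$ and Tests of Fit

**Theorem 6.1:** *Let the dimension, norm and density depend on $n$ in any way. Then $\{\tilde Z_n\}$ is tight in $D[0,1]$, and every weak limit point is a continuous centered Gaussian process. Under A, and so for every fixed density, $\tilde Z_n$ converges weakly to the process $Z$ with covariance (1.2).*

*Proof:* Corollary 3.2 gives tightness and continuity of the limit points. It also shows that means and covariances converge along any weakly convergent subsequence. The means tend to zero by (1.4).

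Apply Theorem 5.1 to a linear combination of the functions $1(w\le t_i)$. If its limiting variance is positive, the limit is normal. Otherwise the limit is zero. So each limit point is Gaussian, and under A its covariance is identified by Theorem 4.1. $\blacksquare$

Next we compare the corrected variables with the original ones.

**Proposition 6.2:** *Under A, $P(\tilde W_1\ne W_1)\to0$, and for every bounded measurable $h$*

$$\operatorname{Var}\sum_j\{h(X_j,\tilde W_j)-h(X_j,W_j)\}=o(n).$$

*In particular, (1.5) holds for each $t$.*

*Proof:* Call $j$ *regular* if its two nearest neighbors are compatible with it and none of its retained probes is closer than the second.

Fix $u>0$. By Lemma A2 and the intensity bounds in the proof of Theorem 2.1(iii), the probability that $B_u(X_1)$ contains a retained probe or an incompatible observation tends to zero. The probability that it contains fewer than two other observations tends to $(1+u)e^{-u}$. Letting $u\to\infty$, we find that

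$$p_n=P(1\text{ is not regular})\to0.$$

This proves the first assertion.

If $j$ is regular, its summand is zero, and it remains zero after deletion of any one other point. Deleting point 1 can therefore change the sum only if 1 is not regular, or if 1 attains the minimum defining $W_j$ or $\tilde W_j$ for some $j$ that is not regular. By symmetry, this has probability at most $3p_n$.

For $|h|\le1$ the change is at most $2d_1+2\alpha(m)+1$. Here $\alpha(m)$ is Stone's constant, which is finite for every norm (Bickel and Breiman (1983, Corollary S1)). The mean square of the change thus tends to zero, and the Efron–Stein inequality gives the variance bound. Together with (1.4), this yields (1.5). $\blacksquare$

We now define two tests of nominal level $\alpha\in(0,1)$.

The *quadratic test* rejects when $\int_0^1\tilde Z_n^2\,dt$ exceeds the upper $\alpha$ point of $\int_0^1Z^2\,dt$. This is the test of Bickel and Breiman, with their critical values, but with nothing left to integrate over $\mathbb R^m$.

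For the second test, put

$$\bar Y=\frac1n\sum_jT_j\wedge1,\qquad\hat\sigma^2=\int_0^1\!\!\int_0^1\hat\Gamma(e^{-s},e^{-s'})\,ds\,ds',$$

and truncate $\hat\sigma^2$ to $[0,\log n]$. The *studentized test* rejects when

$$\sqrt n\,(1-e^{-1}-\bar Y)>z_\alpha\hat\sigma,$$

where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$.

**Theorem 6.3:**

*(i) For every fixed $g$, the level of the quadratic test tends to $\alpha$.*

*(ii) For every $n\ge4$, $m$, norm and $g$, the level of the studentized test differs from $\alpha$ by at most $Cn^{-1/4}$.*

*(iii) If $g$ is fixed and the observations have a fixed density $f$ that is not a.e. equal to $g$, both tests reject with probability tending to 1.*

*Proof:* By (1.2), $\gamma(t,t)\ge t^2(e^s-1-s^2)>0$ for $0<t<1$. So $\int Z^2$ has a continuous law, and (i) follows from Theorem 6.1.

For (ii), we may suppose that $n$ exceeds an absolute constant. Note that $\bar Y=\int_0^1\tilde H(e^{-s})\,ds$. Since $\Pi_n\ge0$, (4.2) gives

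$$\Gamma_n(t,t')\ge t\wedge t'-tt'-tt'ss'-C/n,\qquad s,s'\le1.$$

Integrating, we obtain

$$\sigma^2:=n\operatorname{Var}\bar Y\ge2(1-2e^{-1})-(1-e^{-1})^2-(1-2e^{-1})^2-C/n>0.05.$$

The Kolmogorov distance from $N(0,1)$ is at most $2\sqrt{d_W}$. By Theorem 5.1, the distribution function of $\sqrt n(\bar Y-E\bar Y)/\sigma$ is therefore within $Cn^{-1/4}$ of the normal one. By (1.4), $|E\bar Y-(1-e^{-1})|\le1/n$. Finally, $\sigma^2\le C$, so Proposition 4.4 and Markov's inequality give

$$P(|\hat\sigma/\sigma-1|>n^{-1/4})\le Cn^{-1/4}.$$

These three bounds prove (ii).

For (iii), let $x$ be a Lebesgue point of both $f$ and $g$, with $g(x)>0$. Since $0\le1-\pi(x,y)\le|g(y)-g(x)|/g(x)$,

$$A_s(x)\to s,\qquad n\int_{B_s(x)}\pi(x,y)f(y)\,dy\to sf(x)/g(x).$$

Formula (2.5) does not involve the true density. Hence $P(T_1>s\mid X_1=x)\to t^{f(x)/g(x)}$. For two distinct such points the balls are eventually disjoint, and the joint conditional probability tends to the product of the limits. By bounded convergence,

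$$\tilde H(t)\to H(t)=\int_{g>0}f\,t^{f/g}\,dx$$

in mean square for $0<t<1$. Consequently $\bar Y$ converges in probability to

$$\int_0^1H(e^{-s})\,ds=\int_{g>0}g\,(1-e^{-f/g})\,dx<1-e^{-1}.$$

The inequality is Jensen's, and it is strict because $f\ne g$. Since $\hat\sigma^2\le\log n$, the studentized test is consistent. The same inequality shows that $\int(H(t)-t)^2dt>0$, so the quadratic test is consistent as well. $\blacksquare$

## 7. The Number of Evaluations

We show that the order of the cost in Theorem 2.1(ii) cannot be reduced. A *procedure* is given the pairs $(X_j,g(X_j))$. It may evaluate $g$ at further points, chosen adaptively and at random, and it returns a number $\bar H_n$.

**Theorem 7.1:** *Fix $m\ge1$, a norm and $t\in(0,1)$. Suppose that, for every $g$, a procedure makes at most $q_n=o(n)$ further evaluations on average under the hypothesis. Then there is a sequence of uniform densities on open sets, converging in $L^1$ to the uniform density on the unit cube, along which the relation*

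$$\bar H_n-t=\hat H(t)-E\hat H(t)+o_P(n^{-1/2})\tag{7.2}$$

*fails.*

*Proof:* We cut small holes of two shapes out of the cube. The shapes have equal volume but different effects on $E\hat H(t)$.

Let $V(r)=s$, and for compact $D$ put

$$\kappa(D)=\int_{D^c}\big(e^{|D\cap S(x,r)|}-1\big)dx.$$

If $D_+$ is a ball of volume $w$, then $\kappa(D_+)=o(w)$ as $w\to\infty$. Let $D_-$ be a finite union of balls of total volume $w$, each of volume at most $s/2$, at mutual distances greater than $2r$. Then

$$\kappa(D_-)\ge\int_{D_-}|S(y,r)\setminus D_-|\,dy\ge ws/2.$$

Fix $w$ so that $\kappa(D_+)\ne\kappa(D_-)$. Place $D_+$ and $D_-$ disjointly in a cube $\mathcal C$, at distance greater than $2r$ from its boundary.

Choose integers $L\to\infty$ with $L^2(q_n+1)=o(n)$. In the open unit cube, place $K\sim n/(L|\mathcal C|)$ groups of $L$ cells. The cells are disjoint translates of $n^{-1/m}\mathcal C$. Each group then contains $2L$ *sites*, namely the copies of $n^{-1/m}D_\pm$.

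Remove one site from each group, and let $g$ be uniform on what remains. The remaining volume is $1-Kw/n\to1$, whichever sites are removed. So the values $g(X_j)$ carry no information, and every sequence of such densities converges as required.

Let $\epsilon_k=\pm1$ be the type of the site removed from group $k$. In the formula

$$E\hat H(t)=\int g(x)\Big(1-\int_{B_s(x)}g\Big)^{n-1}dx,$$

any ball that meets a site lies inside that site's cell. The effects of the holes therefore add. Rescaling each cell, we get

$$nE\hat H(t)=\beta_n+\lambda_n\sum_k\epsilon_k,\qquad\lambda_n\to\tfrac t2\{\kappa(D_+)-\kappa(D_-)\}\ne0,\tag{7.3}$$

where $\beta_n$ and $\lambda_n$ do not depend on the choice of sites.

Choose the sites at random, independently in different groups, with the cell uniform and the sign of mean $\theta$. Let $P_\theta$ be the resulting law of everything the procedure sees, including its own random numbers.

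When $\theta=0$, the removed sites are conditionally independent given the sample, each uniform over the empty sites of its group. An evaluation reveals only whether one particular site was removed. So conditional independence persists after the evaluations, and the conditional law is unchanged in groups where none was made. Let $\mu_k$ be the final conditional mean of $\epsilon_k$ when $\theta=0$. Then

$$\frac{dP_\theta}{dP_0}=\prod_k(1+\theta\mu_k).$$

We have $E_0\mu_k=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. For $0\le\theta\le1/2$ the Kullback–Leibler divergence therefore satisfies

$$\mathrm{KL}(P_0,P_\theta)\le\theta^2\sum_kE_0\mu_k^2\le\theta^2\Big\{q_n+K\,E_0\Big(\frac{N_+-N_-}{N}\Big)^2\Big\}.\tag{7.4}$$

Here $N_\pm$ is the number of empty sites of each type in the first group, and $N=N_++N_-$.

Condition on the number $\ell$ of observations in the cells of that group, and put $p=w/(L|\mathcal C|)$. Relative to $\ell$ independent uniform points in those cells, these observations have density

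$$\frac{N}{2L(1-p)^\ell}.$$

For uniform points, the law of the occupancy pattern is invariant under interchange of the two sites in any cell. So for them the conditional mean of $(N_+-N_-)^2$ given $N$ is at most $N$. The last expectation in (7.4) is thus at most $(2L)^{-1}E(1-p)^{-\ell}$. This is $O(1/L)$, because $\ell$ is binomial with mean $O(L)$.

Take $\theta=L/\sqrt n$. Then (7.4) is bounded. On the other hand, $\sum\epsilon_k=o_P(\sqrt n)$ under the first prior, while under the second

$$\sum\epsilon_k=\sqrt n/|\mathcal C|+o_P(\sqrt n).$$

If (7.2) held along every sequence of these densities, it would hold uniformly over them. The statistic $\hat H(t)-\bar H_n+t$ would then determine $\sum\epsilon_k$ to within $o_P(\sqrt n)$, by (7.3). It would distinguish $P_0$ from $P_\theta$ with both errors tending to zero, which is impossible when the divergence is bounded. $\blacksquare$

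The obstruction comes from holes whose positions are unknown. If one knows in advance where $g$ is locally comparable to a constant, both probes and randomization can be avoided. The product below is a local version of the one used by van Lieshout (2011) for inhomogeneous point processes.

**Proposition 7.5:** *Fix $g$ and $t\in(0,1)$. Let $F_n\subset\{g>0\}$ be given Borel sets with $\int_{F_n}g\to1$, such that $\pi(x,y)\ge1/2$ whenever $x\in F_n$ and $y\in B_s(x)$. Put*

$$Y_j=\prod_{i\ne j:\ X_i\in B_s(X_j)}\Big(1-\frac{g(X_j)}{g(X_i)}\Big)\quad\text{if }X_j\in F_n,$$

*and $Y_j=t$ otherwise. Then $\bar H_n=n^{-1}\sum Y_j$ satisfies (7.2).*

Such sets exist under the assumptions of Bickel and Breiman: take compact sets increasing slowly enough to $\{g>0\}$.

*Proof:* For $x\in F_n$,

$$E(Y_1\mid X_1=x)=(1-g(x)|B_s(x)|)^{n-1}=(1-s/n)^{n-1}.$$

So $E\bar H_n=t+O(1/n)$. It remains to show that the sum of the variables $U_j=Y_j-1(W_j\le t)$ has variance $o(n)$. Note that $|U_j|\le2$.

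Say that $i$ *affects* $j$ if it is the nearest neighbor of $j$, or if $X_j\in F_n$ and $X_i\in B_s(X_j)$. By Stone's lemma, Lemma 2.2 and the condition $\pi\ge1/2$, the number of points affected by a given point has bounded moments of every order. So does the number of points affecting it.

Fix $\varepsilon\in(0,1)$. Call $j$ *good* if $X_j\in F_n$ and every factor of $Y_j$ is at most $\varepsilon$ in modulus. Then $|U_j|\le\varepsilon$, both before and after deletion of another point. By Lemma A2, $P(1\text{ is good})\to1$. By symmetry and the Schwarz inequality, the expected number of indices that are affected by point 1 and are not good tends to zero.

Since $\varepsilon$ is arbitrary, the change in $\sum U_j$ on deleting point 1 tends to zero in probability. By the moment bounds it does so in mean square. The Efron–Stein inequality completes the proof. $\blacksquare$

## APPENDIX

Two lemmas used above remain to be proved.

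**Lemma A1:** *In the graph of Section 3, $Ed_v^k\le C_k$ for every positive integer $k$, where $C_k$ depends only on $k$.*

*Proof:* Since $d_v\le4n$, we may assume that $n\ge6k+9$. Condition on the pairs $(X,\eta)$ belonging to $k+1$ indices, one of which is $i$. Each of $G_1,G_2$ has at least $n/3$ other members.

If $\rho_i\ge s$, then $\nu_i\ge s$, and in one of $G_1,G_2$ at most two of those other members $u$ have $\tau_{iu}<s$. These two events are conditionally independent. For a binomial variable $B$,

$$P(B\le2)\le4E2^{-B}\le4e^{-EB/2}.$$

With $A=A_s(X_i)\le s$, (2.3) and (2.5) therefore bound the conditional probability of $\rho_i\ge s$ by

$$8e^{A-s}e^{-A/6}\le8e^{-s/6}.$$

Let $i_1,\dots,i_k,v$ be distinct. Apply this bound to the index $i_l$ for which $\tau_{i_lv}$ is largest. We obtain

$$P(i_l\to v\text{ for all }l)\le8E\prod_{l=1}^ke^{-\tau_{i_lv}/(6k)}\le8(12k/n)^k.$$

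The last step uses (2.4) and the independence of the factors given $\xi_v$.

The same bound holds for $P(v\to i_l\text{ for all }l)$, on taking $i=v$ and using (2.3). Summing over at most $(2n)^k$ choices of indices bounds the factorial moments of the numbers of arcs entering and leaving $v$. $\blacksquare$

**Lemma A2:** *Under A, for every $u>0$,*

$$\int_{V_z\le u}|\psi(z)-1|\,dz\to0\quad\text{in probability.}$$

*Proof:* The integral equals

$$n\int_{B_u(X_1)}|g_n(y)-g_n(X_1)|\,dy.$$

Fix $\varepsilon>0$, and define $r_n$ by $V(r_n)=u/(n\varepsilon)$. The expectation of the integral over the event $\varepsilon\le g_n(X_1)\le1/\varepsilon$ is at most

$$u\varepsilon^{-2}\sup_{\|z\|\le r_n}\int|g_n(x+z)-g_n(x)|\,dx.$$

This tends to zero, because $g_n$ converges in $L^1$ and translation is continuous in $L^1$.

Let $g_\infty$ be the limit of the $g_n$. The upper limit of the probability of the complementary event is at most the integral of $g_\infty$ over the set where $g_\infty\notin(2\varepsilon,1/(2\varepsilon))$. This tends to zero with $\varepsilon$. $\blacksquare$
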